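# Query-Anchored Filtering: One Data-Oblivious Index That Is Near-Optimal for Every Distance Histogram

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many indexes for $c$-Approximate Nearest Neighbor ($c$-ANN) search are *data-oblivious*: every object computes its keys without looking at the other objects, and the keys are kept in $B^+$-trees. The search may be query-aware, choosing adaptively where to read. We determine how well any such scheme can perform, for each histogram of distances between the query and the objects.

We give an explicit formula for the cost of a histogram, and a single index, QAF, that attains it. Take any correct data-oblivious scheme that reads its index by ordered lookups, even one designed for a particular histogram and ratio $c$. With polylogarithmically more space, QAF makes at most polylogarithmically more page accesses than that scheme makes on its worst instance with that histogram. The same index serves all histograms, all page sizes and all ratios $c\ge 1$, including exact search.

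The result holds in $\ell_p$ for $0<p\le2$, for polynomially bounded ratio, distance range and index size, and in dimension at least polylogarithmic in the number $n$ of objects. If computation is also charged, the overhead factors become $n^{o(1)}$. The lower bound rests on an inequality that compares the heat flow between two sets at two times, in any finite reversible Markov chain.

## 1. INTRODUCTION

Nearest neighbor search in high dimensions is a basic operation of vector databases. Its approximate version, $c$-ANN search, asks for an object at most $c$ times as far from the query as the nearest one.

Many methods with a guarantee follow one pattern. Each object is mapped to some keys by functions that are drawn before the data is seen, and the keys are stored in hash tables or in sorted order. E2LSH [10], multi-probe LSH [17], LSB-Forest [22], C2LSH [13] and locality-sensitive filters [6, 9] are all of this kind. Such indexes need no training, and an insertion never changes the keys of another object.

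Huang, Feng, Zhang, Fang and Ng [14] observed that fixing the keys does not fix the buckets. Their scheme, QALSH, keeps $O(\log n)$ random projections in $B^+$-trees, centers a bucket at the query, and widens it until an answer can be certified. It needs few keys, handles all search radii with one index, and stops early on an easy query. However, its proved query time is $O(d\log n+n\log n)$.

This leaves a basic question open. *With the best possible keys and the best possible query-aware search, what does a given query cost, and can one index achieve that cost for every query?*

Worst-case theory does not answer it. The standard bounds [3, 4, 9, 19] concern one near object and $n$ objects just beyond $c$ times its distance. A real query sees objects at many distances. Methods that adapt to those distances [2] compete with the best setting of a given hash family, and say nothing about other families or other searches.

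We answer the question when a query is described by its *distance histogram*, which counts the objects in each narrow range of distances.

- **A formula.** We define an explicit quantity $Q^*$ from the histogram, the ratio $c$, the page size $B$ and the number $U$ of keys per object.
- **One index.** Query-Anchored Filtering (QAF) answers every query with about $Q^*$ page accesses. Its index does not depend on the histogram, on $c$ or on $B$.
- **A matching lower bound.** Every correct data-oblivious scheme needs about $Q^*$ accesses on some instance with that histogram. Its keys may be arbitrary, and its ordered lookups may be fully adaptive.

Here "about" allows polylogarithmic factors in both the accesses and $U$. We assume polynomially bounded parameters, and the lower bound needs at least polylogarithmic dimension. Theorem 4 is the precise statement.

For example, consider exact Euclidean search with polylogarithmically many keys per object. Suppose that bin $j$ holds $n_j$ objects, whose squared distance is about $\gamma_j$ times that of the nearest neighbor. Up to a factor $n^{o(1)}$, the optimal cost is
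$$1+\max_j\,(n_j/B)^{4\gamma_j/(\gamma_j+1)^2}.$$

Our optimality has two limits. It compares worst cases over the instances that share a histogram, so another scheme may be faster on an individual dataset. It also does not cover data-dependent indexes, which can do better [4].

Section 2 defines the model and the formula. Section 3 constructs the filter family, and Section 4 presents QAF. Section 5 proves the two bounds, and Section 6 evaluates the formula in several cases. Section 7 reviews related work, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Problem Setting

Fix $0<p\le2$. An *object* consists of a positive integer id and a vector in $\mathbb R^d$. An *instance* consists of a query $q\in\mathbb R^d$ and a nonempty set of at most $n$ objects with distinct ids. Vectors may repeat. We work with powered distances, writing
$$\Delta(o,q)=\|o-q\|_p^p,\qquad C=c^p.$$
An object $o$ is a $c$-ANN of $q$ if $\Delta(o,q)\le C\min_{o'}\Delta(o',q)$.

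One integer $\ell$ bounds all logarithms. We assume $n\le e^\ell$ and $1\le C\le e^\ell$, and that $\ell$ exceeds a sufficiently large absolute constant. The main case is $\ell=O(\log n)$. A probability is *negligible* if it is $e^{-\Omega(\ell^2)}$. A union of $e^{O(\ell)}$ negligible events is negligible.

*Definition 1.* Let $\lambda=e^{1/\ell}$. For $0\le j<\ell^2$, *bin* $j$ consists of the objects with $\lambda^j\le\Delta(o,q)<\lambda^{j+1}$. A *histogram* is a sequence $H=(n_j)$ of nonnegative integers with $1\le\sum_jn_j<n$. An instance has histogram $H$ if every object lies in a bin and bin $j$ holds $n_j$ objects.

### 2.2 Data-Oblivious Schemes

*Definition 2.* A *data-oblivious scheme* with *replication* $U\ge1$ and page size $B\ge1$ has two parts.

- **Index.** A random function, independent of the instance, maps each object to at most $U$ keys in a totally ordered set. Each key gives a *record* (key, id, vector). Records are sorted by their *position* (key, id).
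- **Search.** A randomized algorithm receives $q$ and learns about the objects only through *accesses*. An access names a position. It returns the last $B$ records before that position and the first $B$ records at or after it, or as many as exist. The algorithm may only output an object that it has read.

The scheme is *correct* if, on every instance, it outputs a $c$-ANN with probability at least $1/10$. For a scheme $\mathcal A$, let $\operatorname{cost}(\mathcal A,H)$ be the supremum of its expected number of accesses over the instances with histogram $H$.

An access is one $B^+$-tree lookup. Several trees or hash tables are modeled by prefixing each key with a table number. Fetching an object by its id takes one more key. Hence the model includes range scans, multi-probing, virtual rehashing and collision counting, and with them QALSH, C2LSH and LSB-Forest. It excludes stored ranks or aggregates, R-trees, proximity graphs and learned partitions. Computation is free in this model; we charge for it in Section 5.5.

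### 2.3 The Cost of a Histogram

For $t,u\ge0$ and $\gamma\ge1$, define
$$r(t,u)=\frac{(\sqrt t+\sqrt u)^2}{4},\qquad G(t,u,\gamma)=\frac{\big((\gamma+1)\sqrt t+(\gamma-1)\sqrt u\big)^2}{4\gamma}.$$
Informally, suppose that a query reads $e^t$ buckets, that an object has $e^u$ keys, and that objects at some distance are to be found. Then each bucket read contains an $e^{-G}$ fraction of the objects at $\gamma$ times that distance.

Expanding the square gives two identities:
$$G=\frac{t-u}{2}+\gamma\, r(t,u)+\frac{(\sqrt t-\sqrt u)^2}{4\gamma},\tag{1}$$
$$G=t+\Gamma(t,u),\qquad \Gamma(t,u)=\frac{\gamma-1}{4\gamma}\Big[(\gamma-1)(t+u)+2(\gamma+1)\sqrt{tu}\Big].\tag{2}$$

**LEMMA 1.** *The function $G$ has the following properties.*

*(a) It is nondecreasing in each argument.*

*(b) $G(t+s,u,\gamma)\ge G(t,u,\gamma)+s$ for $s\ge0$.*

*(c) $G(t,u,\lambda\gamma)+u/2\le\lambda\,\big(G(t,u,\gamma)+u/2\big)$.*

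PROOF. Equation 2 gives (b) and monotonicity in $t$ and $u$. Equation 1 gives (c). It also gives $\partial G/\partial\gamma=r-(\sqrt t-\sqrt u)^2/(4\gamma^2)\ge0$. □

For $N\ge0$ and $\gamma,V\ge1$, let $Q(N,\gamma,V)$ be the least $e^t$ with $t\ge0$ and $G(t,\ln V,\gamma)\ge\ln N$. Thus $Q=1$ if $N\le1$, and otherwise
$$\ln Q(N,\gamma,V)=\left(\frac{\max\{0,\ 2\sqrt{\gamma\ln N}-(\gamma-1)\sqrt{\ln V}\}}{\gamma+1}\right)^{2}.\tag{3}$$
By Lemma 1, $Q$ is nondecreasing in $N$, nonincreasing in $\gamma$ and $V$, and at most $\max\{1,N\}$. Since $G(1,0,\gamma)\ge\gamma/4$, we also have
$$Q(N,\gamma,V)\le e\qquad\text{if }\gamma\ge4\ell\text{ and }N\le e^\ell.\tag{4}$$

Suppose that the best object seen so far lies in bin $h$. A search can then make progress in two ways. It can certify that nothing is $C$ times closer, or it can find an object in an earlier bin. It needs only the cheapest of these options, but it may have to face any $h$.

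*Definition 3.* The *tasks* of a nonempty bin $h$ are the following pairs $(a,k)$:

- the *certifying task* $(h-\ell\ln C,\ 1)$, for which $\lambda^a=\lambda^h/C$;
- a *finding task* $(a,n_a)$ for each nonempty bin $a<h$.

The cost of a task and the cost of the histogram are
$$F_h(a,k)=\max_{j\ge h}\,Q\Big(\frac{n_j}{kB},\ \lambda^{j-a},\ kU\Big),\qquad Q^*(H;U)=\max_{h:\,n_h>0}\ \min_{\text{tasks }(a,k)\text{ of }h}F_h(a,k).$$

## 3. QUERY-ANCHORED FILTER FAMILY

In this section we assign to each point $x$ a nested sequence of key sets $S(x,s)$, of size about $e^s$. An object uses a fixed $s$. A query increases $s$ gradually, much as QALSH widens its anchor bucket. The construction is a version of asymmetric Gaussian filtering [4, 9], arranged so that its losses can be made polylogarithmic.

### 3.1 Overlap of Two Gaussians

Let $\varphi_y$ be the density of $\mathcal N(y,I)$.

**LEMMA 2.** *Let $t>0$, $u\ge0$, $r=r(t,u)$ and $v=\|y-y'\|_2^2/8$. Let $\Theta=\int\min\{e^t\varphi_y,\ e^u\varphi_{y'}\}$.*

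*(a) If $v\le r$, then $\Theta\ge 1/\big(3+3\sqrt{2\max\{t,u\}}\big)$.*

*(b) If $v\ge\gamma r-\epsilon$ with $\gamma\ge1$ and $\epsilon\ge0$, then $\Theta\le\exp\big(t-G(t,u,\gamma)+\epsilon\big)$.*

PROOF. (a) If $y=y'$, then $\Theta\ge1$. Otherwise the two functions are equal on a hyperplane perpendicular to $y'-y$. Writing $\bar\Phi$ for the standard normal tail, we get
$$\Theta=e^t\bar\Phi(\alpha)+e^u\bar\Phi(\alpha'),\qquad\text{where }\alpha+\alpha'=\sqrt{8v}\le\sqrt{2t}+\sqrt{2u}.$$
So $\alpha\le\sqrt{2t}$ or $\alpha'\le\sqrt{2u}$. Now apply the standard bound $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$.

(b) For $0\le\theta\le1$,
$$\Theta\le\int(e^t\varphi_y)^\theta(e^u\varphi_{y'})^{1-\theta}=\exp\big(\theta t+(1-\theta)u-4\theta(1-\theta)v\big).$$
Take $\theta=\frac12-\frac{t-u}{8\gamma r}$, which lies in $[0,1]$ because $|t-u|\le4r$. The exponent is then at most
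$$\frac{t+u}2-\gamma r-\frac{(t-u)^2}{16\gamma r}+\epsilon.$$
By Equation 1, this equals $t-G+\epsilon$. □

### 3.2 Key Sets

The family has a scale $\sigma>0$ and an integer parameter $1\le K\le\ell$. The choice $K=1$ gives our best bound on accesses. A larger $K$ reduces computation.

**Embedding.** Let $m=\ell^8$ and $\Lambda=100\ell^2/K$. Draw $\xi_1,\dots,\xi_m\in\mathbb R^d$ with independent symmetric $p$-stable entries, scaled so that $\mathbb E\cos\langle\xi_i,x\rangle=\exp(-\|x\|_p^p/(\sigma\Lambda))$. Set
$$\psi(x)=\sqrt{\frac{4\Lambda}{Km}}\ \big(\cos\langle\xi_i,x\rangle,\ \sin\langle\xi_i,x\rangle\big)_{i\le m}.$$
Then $\|\psi(x)\|_2^2=400\ell^2/K^2$ for all $x$.

For a pair $o,q$, let $v=\Delta(o,q)/\sigma$ and $\hat v=\frac K8\|\psi(o)-\psi(q)\|_2^2$. The variable $\hat v$ is an average of $m$ independent variables in $[0,2\Lambda]$, each with mean $\Lambda(1-e^{-v/\Lambda})$. This mean lies between $\min\{v,10\ell\}-K/2$ and $v$. By Hoeffding's inequality, except with negligible probability,
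$$\min\{v,10\ell\}-K\ \le\ \hat v\ \le\ v+\frac1{8\ell}.\tag{5}$$

**Filters.** Let $W=\ell^6\exp(402\ell^2/K^2)$. Draw independent Poisson processes $\Pi_1,\dots,\Pi_K$ on $\mathbb R^{2m}\times[0,W]$, each with intensity $\varphi_0(z)\,dz\,dw$. For $s\ge0$, define
$$S_i(x,s)=\Big\{(z,w)\in\Pi_i:\ w\le\ell^3e^{s/K}\,\frac{\varphi_{\psi(x)}(z)}{\varphi_0(z)}\Big\},\qquad S(x,s)=\prod_{i=1}^KS_i(x,s).$$

**LEMMA 3.** *Fix points $o$ and $q$. Let $1\le t\le\ell$, $0\le u\le3\ell+1$ and $r=r(t,u)$, so that $\frac14\le r\le2\ell$.*

*(a) For fixed $x$ and $s\ge0$, we have $|S(x,s)|\le(2\ell^3)^Ke^s$ except with negligible probability.*

*(b) If $\Delta(o,q)\le\sigma r/\lambda$, then $S(q,t)\cap S(o,u)\ne\emptyset$ except with negligible probability.*

*(c) If $\Delta(o,q)\ge\sigma\gamma r/\lambda^3$ with $\gamma\ge1$, then, conditioned on any $\psi$ that satisfies Inequality 5,*
$$\mathbb E\,|S(q,t)\cap S(o,u)|\le\ell^{4K}\exp\big(t-\min\{G(t,u,\gamma),\ \ell\}\big).$$

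PROOF. (a) Given $\psi$, each $|S_i(x,s)|$ is Poisson with mean at most $\ell^3e^{s/K}$. Apply a Chernoff bound.

For the other parts, condition on a $\psi$ that satisfies Inequality 5. The $K$ variables $|S_i(q,t)\cap S_i(o,u)|$ are independent and Poisson. Without the cutoff $w\le W$, each would have mean $\ell^3\Theta$, where $\Theta$ is as in Lemma 2 with parameters $t/K$, $u/K$ and $\hat v/K$. The cutoff lowers this mean by at most
$$\frac1W\int\varphi_0\cdot\Big(\ell^3e^{t/K}\frac{\varphi_{\psi(q)}}{\varphi_0}\Big)^2=\frac{\ell^6\exp(2t/K+400\ell^2/K^2)}{W}\le1.$$
Note that $r$ and $G$ are homogeneous of degree one in $(t,u)$.

(b) We have $\hat v\le r/\lambda+1/(8\ell)\le r$. Lemma 2(a) gives $\Theta\ge1/\ell$, so each Poisson variable has mean at least $\ell^2-1$. Hence all $K$ intersections are nonempty, except with negligible probability.

(c) Let $\gamma'=\min\{\gamma,10\ell/r\}\ge1$. Since $\lambda^{-3}\ge1-3/\ell$, Inequality 5 gives $\hat v\ge\gamma'r-30-K$. By Lemma 2(b), the product of the $K$ means is at most
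$$\ell^{3K}e^{30+K}\exp\big(t-G(t,u,\gamma')\big).$$
Either $\gamma'=\gamma$, or Equation 1 gives $G(t,u,\gamma')\ge10\ell-u/2\ge\ell$. □

## 4. QUERY-ANCHORED FILTERING SCHEME

### 4.1 The Index

The index has a parameter $1\le U\le e^{2\ell}$. It consists of *layers* of type $(k,\sigma)$, where $k\le2n$ is a power of two and $\sigma=\lambda^i$ for an integer $|i|\le2\ell^2$. There are $\ell^2$ layers of each type, so there are $O(\ell^5)$ layers in all. Each layer has its own independent copy of the family of Section 3.2, at scale $\sigma$.

In a layer of type $(k,\sigma)$, let $u=\ln(kU)$. An object $o$ keeps each element of $S(o,u)$ independently with probability $\min\{1,\ell^2/k\}$, using coins attached to its id. The elements kept are its keys in this layer. If there are more than $2\ell^2(2\ell^3)^KU$ of them, it stores none. By Lemma 3(a) and a Chernoff bound, this has negligible probability.

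The purpose of the thinning is to let about $k$ near objects share the work of being found. Together they act like one object with $kU$ keys, although each stores only about $U$.

Keys are prefixed by their layer. Every object is also stored once under its id, in a separate key range. The replication is therefore $U\ell^{O(K)}$.

A *bucket* is the set of records with one key. Reading a bucket of $b$ records takes at most $1+b/B$ accesses.

### 4.2 QAF for c-ANN Search

The search proceeds in rounds $t=1,\dots,\ell$. In round $t$, a layer of type $(k,\sigma)$ has *radius*
$$R=\sigma\,r\big(t,\ln(kU)\big)/\lambda.$$

**Algorithm 1** QAF

**Input:** a query $q$ and a ratio $c$, with $C=c^p$.

1. Read any object. From now on, let $o_{\min}$ denote the closest object read so far.
2. For $t=1,\dots,\ell$:
   - In each layer, read the buckets with keys in $S(q,t)$, making at most $\ell^{9K}e^t$ accesses. Call the layer *finished* in this round if all these buckets have been read completely.
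   - After all layers have been processed, return $o_{\min}$ if some finished layer with $k=1$ has $\Delta(o_{\min},q)\le CR$.
3. Scan all objects and return the nearest.

**LEMMA 4.** *Fix an instance, and break ties in distance by id. Except with negligible probability, the following holds for every round and every layer. If the layer has type $(k,\sigma)$ and is finished, and at least $\lceil k/2\rceil$ objects have $\Delta(o,q)\le R$, then one of the $\lceil k/2\rceil$ nearest objects has been read.*

PROOF. Fix a round and a layer whose radius contains the $\lceil k/2\rceil$ nearest objects. By Lemma 3(b), each of them has an element of $S(o,u)$ in $S(q,t)$, except with negligible probability. They keep these elements independently. If $k\le\ell^2$, all are kept. Otherwise, the probability that none is kept is at most $(1-\ell^2/k)^{k/2}\le e^{-\ell^2/2}$. Exceeding the limit on keys is also negligible. A union bound over rounds and layers completes the proof. □

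## 5. THEORETICAL ANALYSIS

We first bound the cost of QAF. We then prove the heat-flow inequality, use it to bound the cost of every other scheme, and combine the two bounds.

### 5.1 Bound on the Cost of QAF

**THEOREM 1.** *Let $1\le K\le\ell$ and $1\le U\le e^{2\ell}$. QAF has replication $U\ell^{O(K)}$. On every instance, in any dimension, it returns a $c$-ANN except with negligible probability. For every histogram $H$,*
$$\operatorname{cost}(\mathrm{QAF},H)\le\ell^{O(K)}\,Q^*(H;U).$$

PROOF. *Correctness.* Suppose that the search stops because of a finished layer with $k=1$ and radius $R$. If the nearest object has $\Delta\le R$, then it has been read, by Lemma 4. Otherwise $\Delta(o_{\min},q)\le CR$ shows that $o_{\min}$ is a $c$-ANN.

*Cost.* Let $t=\max\{1,\lceil\ln Q^*(H;U)\rceil\}$, which is at most $\ell$. We show that the search stops by round $t$, except with negligible probability.

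For each nonempty bin $h$, choose a task $(a,k_0)$ of $h$ with $F_h(a,k_0)\le e^t$. Let $k$ be the least power of two with $k\ge k_0$. Put $u=\ln(kU)$ and $r=r(t,u)$. By the monotonicity of $Q$ and $G$,
$$G(t,u,\lambda^{j-a})\ge\ln\frac{n_j}{kB}\qquad\text{for all nonempty bins }j\ge h.\tag{6}$$
Choose $\sigma$, a power of $\lambda$, so that the radius satisfies $\lambda^{a+1}\le R<\lambda^{a+2}$. This scale is present in the index, since $|a|\le\ell^2$ and $\frac14\le r\le2\ell$.

Consider one layer of type $(k,\sigma)$, and condition on Inequality 5 holding for all objects. An object in bin $j\ge h$ has $\Delta(o,q)\ge\lambda^j\ge\sigma\lambda^{j-a}r/\lambda^3$. By Lemma 3(c) and Inequality 6, the expected number of records from bin $j$ in the buckets $S(q,t)$ is at most
$$n_j\cdot\frac{\ell^2}{k}\cdot\ell^{4K}e^t\cdot\frac{kB}{n_j}=\ell^{4K+2}Be^t.$$

Call the layer *good for $h$* if $|S(q,t)|\le(2\ell^3)^Ke^t$ and these buckets hold at most $4\ell^{4K+4}Be^t$ records from bins $j\ge h$. By Markov's inequality and Lemma 3(a), this has probability at least $1/2$. There are $\ell^2$ independent layers of this type. So, except with negligible probability, every nonempty bin has a good layer and the conclusion of Lemma 4 holds.

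Assume this event, and suppose that round $t$ is executed. Let $h$ be the bin of $o_{\min}$ at the end of that round. Every record read so far comes from a bin $j\ge h$. The layer that is good for $h$ therefore used at most
$$(2\ell^3)^Ke^t+4\ell^{4K+4}e^t\le\tfrac12\ell^{9K}e^t$$
accesses in this round. So it is finished.

Suppose that the task chosen for $h$ is a finding task. Then $\lceil k/2\rceil\le n_a$, so the $\lceil k/2\rceil$ nearest objects lie in bins up to $a$, and hence within radius $R$. By Lemma 4, one of them has been read. This contradicts the definition of $h$, because $a<h$.

So the chosen task is the certifying task. Then $k=1$ and $CR\ge\lambda^{h+1}>\Delta(o_{\min},q)$, and the search stops.

The first $t$ rounds make $\ell^{O(K)}e^t$ accesses. The whole search never makes more than $\ell^{O(K)}e^\ell$, so the negligible failure event does not affect the bound on the expectation. □

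### 5.2 A Heat-Flow Inequality

The next theorem shows that the exponent $G$ of Lemma 2 is a limit for buckets of every shape.

Let $\pi$ be a positive measure on a finite set. Let $\kappa(x,y)\ge0$ be jump rates with $\pi(x)\kappa(x,y)=\pi(y)\kappa(y,x)$. Write
$$\mathcal Lg(x)=\sum_y\kappa(x,y)\big(g(y)-g(x)\big),\qquad P_s=e^{s\mathcal L},\qquad\langle f,g\rangle=\sum_x\pi(x)f(x)g(x).$$

**THEOREM 2.** *Let $f$ and $g$ take values in $[0,1]$. Put $X=\langle f,1\rangle$, $Y=\langle g,1\rangle$ and $Z_s=\langle f,P_sg\rangle$. If $Z_1>0$, then for every $\gamma\ge1$,*
$$Z_\gamma\ \ge\ X\exp\Big(-G\Big(\ln\frac X{Z_1},\ \ln\frac Y{Z_1},\ \gamma\Big)\Big).$$

The proof reduces the theorem to the following inequality in three real variables, which is proved in Appendix A.

**LEMMA 5.** *For real $\theta$ and $\eta$, let*
$$t=(\eta+\theta)\sinh\eta+\cosh\theta-\cosh\eta,\qquad u=(\eta-\theta)\sinh\eta+\cosh\theta-\cosh\eta.$$
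*Then $t,u\ge0$. Moreover, for all real $\zeta$ and all $\gamma\ge1$,*
$$(\zeta+\theta)\sinh\eta+\gamma(\cosh\theta-\cosh\zeta)\le t+\Gamma(t,u).$$

PROOF OF THEOREM 2. By continuity, we may assume that $f,g>0$. For $0\le s\le1$, let
$$\alpha_s=P_sf,\qquad\beta_s=P_{1-s}g,\qquad\omega_s=P_{\gamma(1-s)}g,\qquad\rho_s=\alpha_s\beta_s/Z_1.$$
Since $P_s$ is self-adjoint, $\langle\rho_s,1\rangle=1$.

Orient each unordered pair of states arbitrarily, as $e=(x,y)$. Suppressing $s$, put
$$\mu_e=2\pi(x)\kappa(x,y)\sqrt{\rho(x)\rho(y)},$$
and define $\theta_e,\eta_e,\zeta_e$ by
$$\ln\frac{\alpha(y)}{\alpha(x)}=\theta_e-\eta_e,\qquad\ln\frac{\beta(y)}{\beta(x)}=\theta_e+\eta_e,\qquad\ln\frac{\omega(y)}{\omega(x)}=\theta_e+\zeta_e.$$
In particular, $\rho(y)/\rho(x)=e^{2\theta_e}$.

We have $\dot\rho=(\beta\mathcal L\alpha-\alpha\mathcal L\beta)/Z_1$. Hence mass moves from $x$ to $y$ at the net rate
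$$\pi(x)\kappa(x,y)\,\frac{\alpha(x)\beta(y)-\alpha(y)\beta(x)}{Z_1}=\mu_e\sinh\eta_e.$$
For any positive function $F$, write $\ln(F(y)/F(x))=\theta_e+z_e$. Collecting the terms of each pair gives
$$\langle\dot\rho,\ln F\rangle=\sum_e\mu_e(\theta_e+z_e)\sinh\eta_e,\qquad\Big\langle\rho,\frac{\mathcal LF}{F}\Big\rangle=\sum_e\mu_e(\cosh z_e-\cosh\theta_e).$$

Let $t_e$ and $u_e$ be the numbers of Lemma 5 for $(\theta_e,\eta_e)$. Using $\dot\alpha=\mathcal L\alpha$, $\dot\beta=-\mathcal L\beta$ and $\dot\omega=-\gamma\mathcal L\omega$, we obtain
$$\frac d{ds}\langle\rho,\ln\beta\rangle=\sum_e\mu_et_e,\qquad\frac d{ds}\langle\rho,\ln\alpha\rangle=-\sum_e\mu_eu_e,$$
$$\frac d{ds}\langle\rho,\ln\omega\rangle=\sum_e\mu_e\big[(\zeta_e+\theta_e)\sinh\eta_e+\gamma(\cosh\theta_e-\cosh\zeta_e)\big].$$

Let $\bar t=\int_0^1\sum_e\mu_et_e\,ds$ and $\bar u=\int_0^1\sum_e\mu_eu_e\,ds$. Since $f,g\le1$, Jensen's inequality gives
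$$\bar t=\langle\rho_1,\ln g\rangle-\langle\rho_0,\ln\beta_0\rangle\le\ln\langle\rho_0,1/\beta_0\rangle=\ln(X/Z_1),$$
$$\bar u=\langle\rho_0,\ln f\rangle-\langle\rho_1,\ln\alpha_1\rangle\le\ln\langle\rho_1,1/\alpha_1\rangle=\ln(Y/Z_1).$$

Finally, let $D(s)=\langle\rho_s,\ln(\omega_s/\beta_s)\rangle$, so that $D(1)=0$. Lemma 5 gives $D'\le\sum_e\mu_e\Gamma(t_e,u_e)$. Integrating, and applying Cauchy–Schwarz to the term $\sqrt{t_eu_e}$, we get $-D(0)\le\Gamma(\bar t,\bar u)$. By Jensen's inequality again,
$$\frac{Z_\gamma}{Z_1}=\Big\langle\rho_0,\frac{\omega_0}{\beta_0}\Big\rangle\ge e^{D(0)}\ge\exp\Big(-\Gamma\Big(\ln\frac X{Z_1},\ln\frac Y{Z_1}\Big)\Big).$$
Equation 2 turns this into the claim. □

### 5.3 Lower Bound for Every Histogram

**THEOREM 3.** *Let $d>\ell^8$ and $1\le U\le e^\ell$. For every correct data-oblivious scheme $\mathcal A$ with replication $U$, and every histogram $H$,*
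$$\operatorname{cost}(\mathcal A,H)\ge\ell^{-22}\,Q^*(H;\ell^{11}U).$$

The hard instance spreads out the objects of bins $j\ge h$, so that they fill as many pages as possible. It places each earlier bin at a single point, so that the bin is hard to find.

PROOF. Write $U'=\ell^{11}U$, $Q^*=Q^*(H;U')$ and $\tau=\lfloor Q^*/\ell^{21}\rfloor$. A correct scheme has cost at least $1/10$, so we may assume $\tau\ge1$.

Let $h$ attain the maximum in Definition 3. Each task $(a,k)$ of $h$ has a *witness* bin $j\ge h$ with
$$Q\big(n_j/(kB),\ \lambda^{j-a},\ kU'\big)\ge Q^*.\tag{7}$$
Since $Q^*>e$, Inequality 4 gives $\lambda^{j-a}<4\ell$. As $a\le h\le j$, both $\lambda^{h-a}$ and $\lambda^{j-h}$ are below $4\ell$.

**Step 1: the instances.** Let $m=\ell^8$. In the first $m$ coordinates, take the cube $\{0,b\}^m$ with $b^p=\lambda^h\ell^3/m$. Let $P_s$ be the walk in which each coordinate flips at rate one. Choose $q$ uniformly from the cube.

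To *sample at distance $y$* means to run this walk from $q$ for time $s(y)=y/(\lambda^h\ell^3)$. We use only values with $1/(8\ell)\le y/\lambda^h\le8\ell$. For these, $s\le8/\ell^2$ and $ms\ge\ell^4/8$. The number of changed coordinates is binomial, with mean between $ms(1-s)$ and $ms$. By a Chernoff bound, the sampled point has $\Delta$ within a factor $\lambda^{1/4}$ of $y$, except with negligible probability.

Generate the following objects, independently given $q$. All ids are independent and uniform in $\{1,\dots,100n^2\}$.

- For each $j\ge h$ with $\lambda^{j-h}<4\ell$, sample $n_j$ objects independently at distance $\lambda^{j+1/2}$. Call these bins *spread*, and put $s_j=s(\lambda^{j+1/2})$. Every witness bin is spread.
- For each larger $j$, place $n_j$ objects at $q$, shifted by $\lambda^{(j+1/2)/p}$ in coordinate $m+1$.
- For each finding task $(a,n_a)$, sample one point at distance $\lambda^{a+1/2}$ and place $n_a$ objects there.
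- For the certifying task $(a,1)$, sample one object at distance $\lambda^{a-1/2}$.

Let $J$ consist of the objects of the first two kinds. Let $D_0$ consist of those of the first three kinds, and let $D_1$ consist of all of them. The objects created for a task form its *group*.

With probability at least $1-1/150$, the ids are distinct and all sampled distances are accurate. In that case $D_0$ has histogram $H$. Also, $D_1$ has at most $n$ objects, one of which has $\Delta<\lambda^h/C$. So no object of $J$ is a $c$-ANN in $D_1$.

**Step 2: from adaptive accesses to fixed intervals.** Fix all random choices of $\mathcal A$. Objects with a vector in the cube and an id in the chosen range can produce at most $100n^2\,2^mU$ positions. Build a balanced binary tree on these positions, in sorted order. It has at most $L=2\ell^8$ levels and fewer than $2^L$ nodes. We identify each node with the set of positions below it. Every interval of these positions is a union of at most $2L$ nodes.

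For a node $I$ and a cube point $x$, let $\nu_I(x)$ be the probability, over a uniform id, that an object at $x$ has a record in $I$. Then
$$\sum_I\nu_I(x)\le UL.$$
Call $I$ *light for $q$* if $n_j\,P_{s_j}\nu_I(q)\le16BL$ for every spread bin $j$.

Given $q$, the number of objects sampled for a spread bin $j$ that have a record in $I$ is binomial, with mean $n_jP_{s_j}\nu_I(q)$. So a node that is not light contains more than $2B$ records of $J$, except with probability $e^{-2L}$. By a union bound, this holds for all such nodes at once, except with negligible probability.

Run the search on $J$ for at most $\tau$ accesses. If ids in $J$ collide, make no accesses. The *window* of an access is the interval from the first record returned to the last. It is extended to infinity on any side where fewer than $B$ records were returned.

A window contains at most $2B$ records of $J$, and adding records outside it does not change the answer to the access. Hence, except with negligible probability, the positions of the tree that lie in windows form a union of at most $2L\tau$ light nodes.

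**Step 3: the windows miss every group.** Fix a task $(a,k)$ with witness $j$. Let $s$ be the time used to sample its group. Put $g_I=\min\{1,k\nu_I\}$. Given $q$ and $J$, the group has a record in $I$ with probability at most $P_sg_I(q)$.

For each $q$, choose a set $\mathcal I(q)$ of at most $2L\tau$ light nodes that maximizes $\sum_{I\in\mathcal I(q)}P_sg_I(q)$. Apart from the negligible event of Step 2, the probability that the group has a record in a window is at most
$$Z_1:=\mathbb E_q\sum_{I\in\mathcal I(q)}P_sg_I(q).$$
This choice removes all dependence on the adaptive search. We claim that $Z_1<1/(100\ell^2)$.

Suppose not. Apply Theorem 2 to the pairs (node, cube point), each with measure $2^{-m}$. The chain leaves the node fixed and flips each coordinate at rate $s$. Take
$$f(I,x)=\mathbf 1[I\in\mathcal I(x)],\qquad g(I,x)=g_I(x),\qquad\gamma=s_j/s.$$
Then $1\le\gamma\le\lambda^{j-a+1}$, $X\le2L\tau$ and $Y\le kUL$. Since the chosen nodes are light and $g_I\le k\nu_I$,
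$$Z_\gamma\le X\cdot16BLk/n_j.$$

Put $N=n_j/(kB)$ and $u=\ln(kU')\le3\ell$. By our assumption on $Z_1$, we have $X/Z_1\le\ell^{11}\tau$ and $Y/Z_1\le kU'$. Theorem 2 and Lemma 1(a) therefore give
$$G\big(\ln(\ell^{11}\tau),\ u,\ \lambda^{j-a+1}\big)\ge\ln N-\ln(16L).$$
Since $\ln N+u/2\le3\ell$, Lemma 1(c) lets us replace $\lambda^{j-a+1}$ by $\lambda^{j-a}$ at a loss of at most $3$ on the right. As $3+\ln(16L)\le9\ln\ell$, Lemma 1(b) then gives
$$G\big(\ln(\ell^{20}\tau),\ u,\ \lambda^{j-a}\big)\ge\ln N.$$
Thus $Q(N,\lambda^{j-a},kU')\le\ell^{20}\tau<Q^*$. This contradicts Inequality 7 and proves the claim.

**Step 4: conclusion.** There are at most $\ell^2$ tasks. Averaging over the random choices of $\mathcal A$, the following event has probability at least $1-1/50$: the ids are distinct, the distances are accurate, and no group has a record in a window. On this event, the runs on $J$, $D_0$ and $D_1$ receive the same answers to their first $\tau$ accesses.

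Since $\mathcal A$ is correct, with probability at least $1/20$ this event holds and the run on $D_1$ succeeds. That run must then read an object outside $J$, so it makes more than $\tau$ accesses. The run on $D_0$ has seen the same first $\tau$ answers, so it also makes more than $\tau$ accesses. Therefore
$$\operatorname{cost}(\mathcal A,H)\ge(\tau+1)/20\ge\ell^{-22}Q^*.\qquad\square$$

### 5.4 Optimality of One Index

**THEOREM 4 (Main theorem).** *Let $0<p\le2$. Let $\ell$ be sufficiently large, and let $n,U\le e^\ell$, $d>\ell^8$ and $1\le K\le\ell$. Build QAF with parameter $\ell^{11}U$, so that its replication is $U\ell^{O(K)}$. Then, for*

- *every ratio with $1\le c^p\le e^\ell$,*
- *every page size $B$,*
- *every histogram $H$, and*
- *every correct data-oblivious scheme $\mathcal A$ with replication $U$, for that ratio and page size,*

*we have*
$$\operatorname{cost}(\mathrm{QAF},H)\le\ell^{O(K)}\operatorname{cost}(\mathcal A,H).$$
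*In particular, for $K=1$ and $\ell=O(\log n)$, both overhead factors are polylogarithmic in $n$.*

PROOF. We have $\ell^{11}U\le e^{2\ell}$. Theorem 1 bounds the cost of QAF by $\ell^{O(K)}Q^*(H;\ell^{11}U)$. Theorem 3 bounds $Q^*(H;\ell^{11}U)$ by $\ell^{22}\operatorname{cost}(\mathcal A,H)$. The index of Section 4.1 uses none of $c$, $B$ and $H$. □

### 5.5 Time and Space Complexity

We now charge for computation, on a real RAM with unit-cost elementary functions and random sampling.

Each Poisson process has $W=\ell^{6}e^{O(\ell^2/K^2)}$ points in expectation, and a set $S_i(x,s)$ is computed by scanning them. The product $S(q,t)$ is enumerated one key at a time. The thinned subset of $S(o,u)$ is generated by geometric skips, without listing the whole product. Each record read requires one distance computation. This gives the following expected bounds for QAF with parameter $U$.

| Resource | Bound |
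|---|---|
| Query time | $d\,\ell^{O(K)}\big(B\,Q^*(H;U)+e^{O(\ell^2/K^2)}\big)$ |
| Insertion time | $d\,\ell^{O(K)}\big(U+e^{O(\ell^2/K^2)}\big)$ |
| Space, including the filters | $d\,\ell^{O(K)}\big(nU+e^{O(\ell^2/K^2)}\big)$ |

For $K=1$ and $\ell=O(\log n)$, the filters have quasi-polynomial size. So the polylogarithmic form of Theorem 4 is a statement about records and accesses only.

For $K=\lceil\ell^{2/3}\rceil$, every overhead in the table and in Theorem 4 is $\exp(O(\ell^{2/3}\log\ell))$. This is $n^{o(1)}$ when $\ell=O(\log n)$.

## 6. CONSEQUENCES

### 6.1 Exact Search

**COROLLARY 1.** *Let $c=1$, let $h_0$ be the first nonempty bin, and put $\gamma_j=\lambda^{j-h_0}$. Then*
$$Q^*(H;U)=\max_{j\ge h_0}Q(n_j/B,\ \gamma_j,\ U).$$

PROOF. The only task of $h_0$ is $(h_0,1)$, and its cost is the stated expression. Every later bin has the task $(h_0,n_{h_0})$, which costs no more by the monotonicity of $Q$. □

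By Equation 3, replacing $U$ by $1$ changes $\ln Q$ by at most $2\sqrt{\ell\ln U}$. For $\ell=O(\log n)$ and polylogarithmic $U$, this gives the formula in the introduction.

### 6.2 The Worst Histogram

**COROLLARY 2.** $\max_HQ^*(H;U)=Q\big((n-1)/B,\ c^p,\ U\big)$.

PROOF. The certifying task of any bin costs at most this amount. Equality holds when one bin contains $n-1$ objects. □

Fix $c$ and $\rho_u$, and take $B=1$, $\ell=O(\log n)$ and $d>\ell^8$. A correct data-oblivious scheme with $n^{\rho_u}$ keys per object and worst-case cost $n^{\rho_q}$ must then satisfy
$$(c^p+1)\sqrt{\rho_q}+(c^p-1)\sqrt{\rho_u}\ge2c^{p/2}-o(1).$$
This is the curve attained by the data-independent structures of [4, 9]. It is the one-bin case of our formula.

### 6.3 Many Near Objects

Let $p=2$, $c=2$, $B=1$ and $\ell=O(\log n)$, with polylogarithmic replication. The worst histogram costs $n^{0.64+o(1)}$.

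Now suppose that $n^{0.1}$ objects lie at Euclidean distance $1$ and the rest lie at distance $2$. Keeping a random $n^{-0.1}$ fraction of the objects and applying the worst-case bound would give the exponent $0.9\cdot0.64=0.576$.

The optimum is much smaller. For the far bin, the finding task has exponent
$$\Big(\frac{4\sqrt{0.9}-3\sqrt{0.1}}{5}\Big)^2=0.324.$$
For the near bin, the certifying task has exponent $64/289<0.324$. So $Q^*=n^{0.324+o(1)}$. QAF attains this by thinning keys rather than objects, and it does not need to know that the near objects exist.

## 7. RELATED WORK

**Database indexes.** LSB-Forest [22], C2LSH [13] and QALSH [14] search many radii with one index. Expanding a region anchored at the query, and stopping once the best candidate is within the ratio of the current radius, both follow QALSH.

**Filters.** Andoni and Indyk [3] obtained the Euclidean LSH exponent $1/c^2+o(1)$. Filters and their product construction are due to Becker et al. [6]. Asymmetric Gaussian filters and their worst-case trade-off appear in Andoni et al. [4] and Christiani [9]. Christiani also reaches $\ell_p$ through random Fourier features [20]. Thresholding a Poisson process by a likelihood ratio is familiar from channel simulation [16]. Section 3 combines these known tools. See [5] for a recent survey.

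**Lower bounds.** O'Donnell, Wu and Zhou [19] proved the bound $1/c^p$ for LSH from the log-convexity of noise stability. Christiani [9] extended it to symmetric filters. The asymmetric lower bounds of [4, 9] match the trade-off for random data, which lies below the curve of Section 6.2. These results concern one near distance and one far distance. Theorem 3 treats every histogram, and allows adaptive range scans.

**Adapting to the query.** Instance optimality was introduced by Fagin, Lotem and Naor [12], and was applied to sorted projections in MEDRANK [11]. There the competitor reads the same lists, whereas ours chooses its own index. Taking the worst case within a class of equivalent inputs follows Afshani, Barbay and Chan [1]. The closest algorithmic work is that of Ahle, Aumüller and Pagh [2], who compete for each query with the best parameters of a given LSH family. Running all settings under a growing budget is in the same spirit. Charikar et al. [7] analyze hashing under constraints on the number of points at each distance. We know of no earlier index proved optimal, histogram by histogram, against all data-oblivious indexes.

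**Heat flow.** When $X=Y$, Theorem 2 reads $Z_\gamma/X\ge(Z_1/X)^\gamma$. This case is a continuous-time form of the Blakley–Dixon inequality proved by Sağlam [21]. We need the case of unequal masses, because a query and an object use very different numbers of keys. The curve $\rho_s$ in our proof is the entropic interpolation; see Léonard [15]. The proof was guided by the known splitting of its action, for diffusions, into a kinetic term and a Fisher information term [8].

**Outside the model.** Data-dependent hashing [4] attains the curve of Section 6.2 with $c^p$ replaced by $2c^p-1$, for $1\le p\le2$. Function inversion [18] gives further gains at near-linear space. Neither is data-oblivious in the sense of Definition 2.

## 8. CONCLUSIONS

We have determined the cost of every distance histogram for data-oblivious indexes read by ordered lookups. For polynomially bounded parameters and at least polylogarithmic dimension, the answer is tight up to polylogarithmic factors in accesses and replication. One index attains it for all histograms, ratios and page sizes at once.

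We have not optimized the overhead factors, and we make no claim about practical speed. It remains open to obtain the corresponding formula for $k$ nearest neighbors, and for indexes that may depend on the data.

## APPENDIX

## A. PROOF OF LEMMA 5

PROOF. The numbers $t$ and $u$ are the gaps between $\cosh$ and its tangent line at $\eta$, evaluated at $-\theta$ and $\theta$ respectively. They are nonnegative by convexity.

Define
$$M(\gamma)=\max_\zeta\big[\zeta\sinh\eta-\gamma(\cosh\zeta-1)\big].$$
The maximum is attained at $\sinh\zeta=(\sinh\eta)/\gamma$. Hence $M(1)=\eta\sinh\eta-\cosh\eta+1$, and
$$M'(\gamma)=-\Big(\sqrt{1+\gamma^{-2}\sinh^2\eta}-1\Big)\le-\frac{\cosh\eta-1}{\gamma^2}.$$
The inequality holds because $x\mapsto\sqrt{1+x}-1$ is concave and vanishes at zero. Integrating gives
$$M(\gamma)-M(1)\le-\frac{\gamma-1}{\gamma}(\cosh\eta-1).$$

Let $E$ be the left side of the inequality in the lemma, and let $\delta=\cosh\theta-\cosh\eta$. Then
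$$E-t\le(\gamma-1)(\cosh\theta-1)+M(\gamma)-M(1)\le\frac{\gamma-1}{\gamma}\big[(\gamma-1)(\cosh\theta-1)+\delta\big].\tag{8}$$

We bound the two terms in the last bracket. By definition,
$$t+u=2(\delta+\eta\sinh\eta),\qquad tu=(\delta+\eta\sinh\eta)^2-\theta^2\sinh^2\eta.$$
These expressions and the bracket are even in $\theta$ and in $\eta$. So we may assume $\theta,\eta\ge0$.

First, we show that $\delta\le\sqrt{tu}$. This is clear if $\theta\le\eta$. If $\theta>\eta$, we use $\eta\sinh z\ge z\sinh\eta$ for $z\ge\eta$ to obtain
$$2\eta\delta=2\int_\eta^\theta\eta\sinh z\,dz\ge(\theta^2-\eta^2)\sinh\eta.$$
It follows that
$$tu-\delta^2=\sinh\eta\,\big[2\eta\delta-(\theta^2-\eta^2)\sinh\eta\big]\ge0.$$

Second, the convexity of $\sinh$ on $[0,\eta]$ gives $\cosh\eta-1\le\frac12\eta\sinh\eta$. Therefore
$$\cosh\theta-1\le\delta+\frac{\eta\sinh\eta}2=\frac{t+u}4+\frac\delta2\le\frac{t+u}4+\frac{\sqrt{tu}}2.$$

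Substituting both bounds into Inequality 8 yields
$$E-t\le\frac{\gamma-1}{4\gamma}\Big[(\gamma-1)(t+u)+2(\gamma+1)\sqrt{tu}\Big]=\Gamma(t,u).\qquad\square$$
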